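\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Identifiability of the Markov switching in the fast arrivals limit of infinite server queues: the arithmetic of the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fast arrivals limit, the content of $k$ infinite server queues with Markov switching and fat tailed service times of index $\alpha\in(0,1)$ is a fractional integral of a finite Markov chain. We ask what the distribution of this limit at one fixed time says about the chain. If $1/(1-\alpha)$ is not an integer and the chain is irreducible, it determines the generator through an explicit formula. If $\alpha$ is irrational, the distribution of a single queue, which sees only a function of the chain, determines the law of the whole input process of that queue. When the number of states is unrestricted, both conditions are sharp: the first statement fails for $\alpha=1/2,2/3,3/4,\dots$, and the second fails for every rational $\alpha$, even if the distributions at all times are known.
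\end{abstract}

\section{Introduction and notation}

\subsection{Model and related work}

Infinite server queues in a Markovian environment have a long history, see e.g.\ \cite{OP86,BKMT14}. We work with the version of Rabehasaina \cite{R18}. At the points of a Poisson process with intensity $\lambda$, a batch of customers enters each of $k$ queues. The successive vectors of batch sizes form a stationary Markov chain on $\cS=\{0,\dots,K\}^k$, with transition matrix $P$ and distribution $\pi$. A batch entering queue $j$ stays there for an independent time distributed as $L_j$, where $\PP(L_j>v)\sim v^{-\alpha}$ as $v\to\infty$ and $\alpha\in(0,1)$.

Let $Z^{(n)}(t)$ be the vector of queue contents, starting from an empty system, when $\lambda$, $P$ and $L_j$ are replaced by $\lambda n^\gamma$, $I+(P-I)/n^\gamma$ and $L_j/n$. In the \emph{fast arrivals} regime $\gamma>\alpha$, \cite[Corollary 4]{R18} states that, for fixed $t\in[0,1]$,
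\begin{equation}\label{limit}
\frac{Z^{(n)}(t)}{n^{\gamma-\alpha}}\ \stackrel{\mathcal D}{\longrightarrow}\ \cZ(t):=\lambda\int_0^t\frac{X(t-v)}{v^{\alpha}}\,dv,\qquad n\to\infty .
\end{equation}
Here $X=(X_1,\dots,X_k)$ is the stationary continuous time chain with generator $\lambda(P-I)$ and distribution $\pi$. (In \cite{R18} the limit is written with the reversed chain.) The right hand side makes sense for all $t>0$.

This limit has forgotten everything about the service times except $\alpha$. We ask how much it has forgotten about the switching.
\begin{itemize}
\item Does the distribution of $\cZ(t)$, at one time $t$, determine $P$?
\item If only the first queue is watched, its input $\{\lambda X_1(\tau),\ \tau\ge0\}$ is a hidden Markov process. Does the distribution of the real random variable $\cZ_1(t)$ determine the law of this process?
\end{itemize}
For each question we find the exact set of indices $\alpha$ for which the answer is always positive. Both sets are defined by arithmetic conditions.

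For a chain with two states, the fractional integral in \eqref{limit} has been studied as a direct problem, see \cite{DMS20,LR26} and the references therein. Identifiability of hidden Markov processes from the law of their trajectories is classical \cite{Ry96}. Less is known when only a marginal distribution is given, and the results we are aware of concern other kernels than $v^{-\alpha}$.

For the constant kernel, Pemmasani \cite{P26} shows that the joint law of the occupation times of \emph{all} states, at one time, determines the generator up to operations of time reversal type. This is the closest result to ours. Here one scalar functional is observed, hidden states are allowed, and for irrational $\alpha$ no ambiguity in the law of the input remains. For the exponential kernel, which arises in gene expression, Herbach \cite{H18} recovers the generator from a joint stationary law that includes the state of the chain. Lippitt, Sethuraman and Tang \cite[Section 3.2]{LST21} raise the corresponding question for the scalar stationary law. Finally, the Laplace transform of \eqref{limit} is the output of a bilinear control system driven by multiples of $v^{-\alpha}$. Sontag, Wang and Megretski \cite{SWM06} prove that constant controls do not identify a generic bilinear system, while pulses of all widths do. Our positive results need no genericity and use the output at one time only.

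\subsection{Normalization}

An \emph{input} consists of a Markov chain $X$ on a finite set $E$, with generator $Q$ and initial distribution $\rho$ (a row vector), together with a function $f:E\to\R$. The chain need not be stationary or irreducible. The elements of $\Lambda:=f(E)$ are called \emph{levels}. We put $\beta:=1/(1-\alpha)>1$ and
\begin{equation}\label{defW}
W_t:=\frac{1-\alpha}{t^{1-\alpha}}\int_0^t\frac{f(X(t-v))}{v^\alpha}\,dv=\int_0^1 f\big(X(t-tu^\beta)\big)\,du .
\end{equation}
Every linear form in $\cZ(t)$ equals $\lambda\beta t^{1-\alpha}W_t$ for a suitable $f$. For rational $\alpha$ we write
\[
\alpha=1-p/q,\qquad p,\ q\ \text{ coprime positive integers},
\]
and for irrational $\alpha$ we set $p=\infty$. In both cases $j\beta\notin\Z$ for $1\le j<p$. We call $\alpha$ \emph{exceptional} if $p=1$, that is, if $\beta\in\N$.

Let $\Pi_x$ be the diagonal projection matrix onto the states of level $x$, let $\one$ be the column vector of ones, and set
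\[
\Delta:=\sum_{x\in\Lambda}x\,\Pi_x,\qquad D:=\sum_{x\in\Lambda}\Pi_xQ\Pi_x .
\]
Let $x_0,\dots,x_r$ be levels with $x_i\ne x_{i-1}$. The event that $v\in[0,t]\mapsto f(X(t-v))$ takes exactly these successive values, with changes at $0<v_1<\dots<v_r<t$, has density
\begin{equation}\label{defg}
g_{x_0\dots x_r}(v_1,\dots,v_r)=\rho\,e^{(t-v_r)D}\,\Pi_{x_r}Q\Pi_{x_{r-1}}\,e^{(v_r-v_{r-1})D}\cdots\Pi_{x_1}Q\Pi_{x_0}\,e^{v_1D}\one .
\end{equation}
For $r=0$ this reads $g_{x_0}=\rho e^{tD}\Pi_{x_0}\one$, and we set $g_{x_0\dots x_r}=0$ if some $x_i$ is not a level. These \emph{path densities} extend to entire functions, and they characterize the law of $f(X)$ on $[0,t]$. Lastly, $\C_+$ denotes the open upper half plane, on which powers have their principal value.

\section{Statement of results and organization of paper}

The first result is an inversion formula for the case where no state is hidden.

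\begin{theorem}[Inversion formula]\label{thm1}
Suppose that $\alpha\in(0,1)$ is not exceptional, and let $N=\lfloor\beta\rfloor$ and $t>0$. Suppose that $f$ is one to one, and identify $E$ with $\Lambda$. On each component of $\R\setminus\Lambda$, $W_t$ has a density which extends holomorphically to $\C_+$. For $x\in\Lambda$, let $J_x$ be the extension from the component just to the right of $x$, minus the extension from the component just to the left. Then for all $y\ne x$ in $\Lambda$,
\begin{equation}\label{inversion}
t\,Q(y,x)\,\PP(W_t=y)=\frac{|x-y|^\beta}{\beta(\beta-1)\cdots(\beta-N)}\ \lim_{\eta\downarrow0}\ \eta^{N+1-\beta}\,\big|J_x^{(N)}(y+i\eta)\big| .
\end{equation}
In particular, among such inputs with $\rho$ of full support, the distribution of $W_t$ determines $\Lambda$, $Q$ and $\rho$.
\end{theorem}

The second result allows any finite number of hidden states.

\begin{theorem}[Hidden states]\label{thm2}
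Let $\alpha\in(0,1)$ and $t>0$. Suppose that two inputs, with path densities $g$ and $\tilde g$, give the same distribution to $W_t$. Then
\begin{equation}\label{jets}
\partial_{v_1}^{n_1}\cdots\partial_{v_r}^{n_r}\big(g_{x_0\dots x_r}-\tilde g_{x_0\dots x_r}\big)(0,\dots,0)=0
\end{equation}
for all $r\ge0$, all $x_0,\dots,x_r$ and all integers $0\le n_i\le p-2$. If $\alpha$ is irrational, the two processes $\{f(X(\tau)),\ \tau\ge0\}$ and $\{\tilde f(\tilde X(\tau)),\ \tau\ge0\}$ have the same law.
\end{theorem}

The conditions on $\alpha$ cannot be relaxed, even for stationary irreducible chains.

\begin{theorem}[Counterexamples]\label{thm3}
Let $\alpha=1-p/q\in(0,1)$ be rational and let $\lambda>0$.
\begin{itemize}
\item[(i)] Suppose that $p=1$, $k\ge1$ and $K\ge2q+3$. There is a nontrivial line segment of transition matrices $P$ on $\cS$, with positive entries and uniform stationary distribution, along which the distribution of $\cZ(t)$ is constant for every $t>0$.
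\item[(ii)] For every $p$, there are two inputs with stationary irreducible chains such that, for every $t>0$, the two distributions of $W_t$ agree while the two laws of $f(X)$ on $[0,t]$ differ. For this pair \eqref{jets} fails with $p-1$ in place of $p-2$. Both inputs can be realized as the first coordinate $X_1$ in \eqref{limit}, with $k=2$, $K$ large and $P$ irreducible on the support of $\pi$.
\end{itemize}
\end{theorem}

For an instance of (i), take $\alpha=1/2$, $k=1$ and $K=7$. Start from the matrix $P$ with all entries equal to $1/8$, and add
\[
\varepsilon\begin{pmatrix}16&-75&108&-49\\-27&144&-225&108\\12&-81&144&-75\\-1&12&-27&16\end{pmatrix},\qquad|\varepsilon|<\frac1{1800},
\]
to the block with rows $0,\dots,3$ and columns $4,\dots,7$. For no $t$ does the distribution of $\cZ(t)$ depend on $\varepsilon$.

The two questions of the introduction are thus answered as follows.

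\begin{cor}\label{cor}
Fix $t>0$.
\begin{itemize}
\item[(a)] Fix $k,K\ge1$. Among models with $\alpha$ not exceptional and $P$ irreducible on $\cS$, the distribution of $\cZ(t)$ determines $\alpha$, $\lambda$ and $P$. If $\alpha$ is exceptional and $K\ge2\beta+3$, it does not always determine $P$, even for known $\alpha$ and $\lambda$.
\item[(b)] Fix $\alpha\in(0,1)$, and let $k$, $K$, $\lambda$, $P$, $\pi$ vary. The distribution of $\cZ_1(t)$ always determines the law of $\{\lambda X_1(\tau),\ \tau\ge0\}$ if and only if $\alpha$ is irrational.
\end{itemize}
\end{cor}

The role of arithmetic can be explained as follows. In the time scale $u=v^{1-\alpha}$, which is also used in \cite{R18}, the variable \eqref{defW} is an affine function of the switching times. A switch carrying the weight $v^{j-1}dv$ carries the weight $\beta u^{j\beta-1}du$ in the new scale. If $j\beta$ is not an integer, it leaves a branch point in the density of $W_t$, which analytic continuation can isolate. If $j\beta$ is an integer the weight is a polynomial, and finite differences in the levels can cancel it.

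The proofs of Theorems \ref{thm1} and \ref{thm2} start from a Dyson expansion and borrow two known ideas. One is to study a linear differential system through the singularities of an inverse Laplace transform, as in \cite{BJL81}. The other is to separate iterated integrals by their monodromy, as is done for polylogarithms in \cite{MPH00}.

Section \ref{sec:prelim} contains three lemmas. Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} are proved in Sections \ref{sec:inv}, \ref{sec:hidden} and \ref{sec:counter}, and Corollary \ref{cor} in Section \ref{sec:cor}. Section \ref{sec:remark} discusses the scope of the results.

\section{Proofs of Theorems \ref{thm1}, \ref{thm2}, \ref{thm3} and Corollary \ref{cor}}

\subsection{Preliminary results}\label{sec:prelim}

In Sections \ref{sec:prelim} to \ref{sec:hidden} we take $t=1$ and write $W=W_1$. The general case follows on replacing $Q$ by $tQ$. We use the sup norm $|\cdot|$ on $\C^E$ and the associated matrix norm $\|\cdot\|$. Put
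\[
\hat\rho:=\rho e^D,\qquad B(v):=e^{-vD}(Q-D)e^{vD}=\sum_{j\ge1}B_jv^{j-1}.
\]
Since $D$ commutes with the $\Pi_x$ and $B$ is entire,
\begin{equation}\label{Bprop}
\Pi_xB_j\Pi_x=0,\qquad b(R):=\sum_{j\ge1}\|B_j\|R^j<\infty\quad\text{for all }R>0,
\end{equation}
and \eqref{defg} becomes
\begin{equation}\label{gB}
g_{x_0\dots x_r}(v_1,\dots,v_r)=\hat\rho\,\Pi_{x_r}B(v_r)\Pi_{x_{r-1}}\cdots B(v_1)\Pi_{x_0}\one .
\end{equation}

\begin{lemm}\label{lem:dyson}
There are $\R^E$ valued measures $\mu_m$, $m\ge0$, on $[\min\Lambda,\max\Lambda]$, not depending on $\rho$, with the following properties. The distribution of $W$ is $\hat\rho\sum_m\mu_m$, and $\sum_m\|\mu_m\|_{\rm TV}R^m<\infty$ for all $R>0$. The measure $\mu_0$ puts mass $\Pi_x\one$ at each level $x$ and no mass elsewhere, and the other $\mu_m$ are absolutely continuous. Finally, in the sense of distributions in $w\in\R$,
\begin{equation}\label{recmu}
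(w-\Delta)\mu_m'=(m\beta-1)\mu_m-\beta\sum_{j=1}^mB_j\mu_{m-j}.
\end{equation}
\end{lemm}

\begin{proof}
Write $u_i=v_i^{1/\beta}$, $u_0=0$ and $u_{r+1}=1$. On the event described before \eqref{defg}, $W=\sum_{i=0}^rx_i(u_{i+1}-u_i)$. Define $\int\varphi\,d\mu_m$ as the sum of
\[
\Pi_{x_r}B_{j_r}\Pi_{x_{r-1}}\cdots B_{j_1}\Pi_{x_0}\one\int_{0<v_1<\dots<v_r<1}\varphi\Big(\sum_{i=0}^rx_i(u_{i+1}-u_i)\Big)\prod_{i=1}^rv_i^{j_i-1}dv_i
\]
over all $r\ge0$, all levels $x_0,\dots,x_r$ and all $j_i\ge1$ with $j_1+\dots+j_r=m$. Terms with some $x_i=x_{i-1}$ vanish by \eqref{Bprop}. We have
\[
\sum_m\|\mu_m\|_{\rm TV}R^m\le\sum_r|\Lambda|^{r+1}\,b(R)^r/r!<\infty,
\]
and \eqref{gB} shows that $W$ has distribution $\hat\rho\sum_m\mu_m$. For $r\ge1$ the argument of $\varphi$ is a nonconstant affine function of $(u_1,\dots,u_r)$, which gives absolute continuity.

Let $\phi_m(s)=\int e^{sw}\mu_m(dw)$. For $m\ge1$, put $u_r=u$ and rescale $u_1,\dots,u_{r-1}$ by the factor $u$. This gives
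\[
\phi_m(s)=\beta\sum_{j=1}^m\int_0^1e^{s(1-u)\Delta}B_j\,\phi_{m-j}(su)\,u^{m\beta-1}du .
\]
For $s>0$, multiply by $s^{m\beta}e^{-s\Delta}$, take $su$ as the variable of integration and differentiate in $s$. We get
\[
m\beta\phi_m+s(\phi_m'-\Delta\phi_m)=\beta\sum_{j=1}^mB_j\phi_{m-j},
\]
which also holds for $m=0$. The left hand side is the Laplace transform of the compactly supported distribution $m\beta\mu_m-((w-\Delta)\mu_m)'$, whence \eqref{recmu}.
\end{proof}

Fix $\theta\in\R$ and put $e_m:=m\beta+\theta$. We study the triangular system
\begin{equation}\label{rec}
(w-\Delta)H_m'(w)=e_mH_m(w)-\beta\sum_{j=1}^mB_jH_{m-j}(w),\qquad m\ge0,
\end{equation}
for holomorphic functions $H_m$ with values in $\C^E$. Equation \eqref{recmu} corresponds to $\theta=-1$.

\begin{lemm}\label{lem:cont}
Let $(H_m)$ solve \eqref{rec} near $w_0\in\C\setminus\Lambda$, with $\sum_m|H_m(w_0)|R^m<\infty$ for all $R>0$. Then the $H_m$ can be continued along every path in $\C\setminus\Lambda$ starting at $w_0$. Along the continuation, $\sum_m|H_m|R^m$ converges locally uniformly for all $R>0$.
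\end{lemm}

\begin{proof}
For each $n$, $(H_0,\dots,H_n)$ solves a finite linear system which is regular off $\Lambda$, so it can be continued. Let $w(\sigma)$, $0\le\sigma\le\sigma_1$, be a path from $w_0$, parametrized by arc length and at distance at least $d>0$ from $\Lambda$. Put
\[
R(\sigma)=Re^{\beta(\sigma_1-\sigma)/d},\qquad S(\sigma)=\sum_{m\le n}|H_m(w(\sigma))|\,R(\sigma)^m .
\]
By \eqref{rec}, $d\,|H_m'|\le(m\beta+|\theta|)|H_m|+\beta\sum_j\|B_j\|\,|H_{m-j}|$ on the path. In $S'$, the term $m\beta|H_m|/d$ is cancelled by the derivative of $R(\sigma)^m$. So $S'\le d^{-1}\big(|\theta|+\beta b(R(0))\big)S$ almost everywhere. Gronwall's lemma bounds $S(\sigma_1)$ uniformly in $n$, and uniformly over paths with $\sigma_1$ and $1/d$ bounded. Since $R$ is arbitrary, locally uniform convergence follows.
\end{proof}

Let $\cH_\theta$ be the vector space of solutions $H=(H_m)$ of \eqref{rec} on $\C_+$ such that $\sum_m|H_m|R^m$ converges locally uniformly for all $R>0$. For $x\in\Lambda$, let $M_x$ denote continuation along a loop which starts in $\C_+$, describes a small counterclockwise circle around $x$ and returns within $\C_+$. These loops generate the fundamental group of $\C\setminus\Lambda$. By Lemma \ref{lem:cont}, $M_x$ maps $\cH_\theta$ to itself and commutes with summation over $m$.

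We say that $H$ \emph{starts at $m$} if $H_n=0$ for all $n<m$. In that case \eqref{rec} gives
\[
H_m(w)=(w-\Delta)^{e_m}c=\sum_{x\in\Lambda}(w-x)^{e_m}\Pi_xc
\]
for some $c\in\C^E$, possibly zero, which we call the \emph{leading vector}. The next lemma shows that $c$ can be read from the sum of the whole series.

\begin{lemm}\label{lem:sing}
Let $H\in\cH_\theta$ start at $m$ with leading vector $c$, where $e_m>-1$ and $e_m\notin\Z$. Put $N=\lceil e_m\rceil$ and $\nu=N-e_m\in(0,1)$. Then for each level $y$, as $\eta\downarrow0$,
\[
\sum_{n\ge m}H_n^{(N)}(y+i\eta)=e_m(e_m-1)\cdots(e_m-N+1)\,(i\eta)^{-\nu}\,\Pi_yc+O(1),
\]
the product being $1$ if $N=0$.
\end{lemm}

\begin{proof}
The term $n=m$ has the stated form, so we must show that the sum of the others is bounded. Differentiating \eqref{rec} $N$ times shows that $(H_n^{(N)})$ solves \eqref{rec} with $e_n$ replaced by
\[
\kappa_n:=e_n-N=(n-m)\beta-\nu .
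\]
For $0<\eta\le1$, let $U_n(\eta)=\Pi_yH_n^{(N)}(y+i\eta)$ and $V_n(\eta)=(I-\Pi_y)H_n^{(N)}(y+i\eta)$. Let $d>0$ be a lower bound for the distances between distinct levels. Using $\Pi_yB_j\Pi_y=0$, we get for $n\ge m$
\begin{align}
\eta\,U_n'&=\kappa_nU_n-F_n,\qquad F_n:=\beta\sum_j\Pi_yB_jV_{n-j},\label{eqU}\\
d\,|V_n'|&\le(n\beta+1)|V_n|+\beta\sum_j\|B_j\|\big(|U_{n-j}|+|V_{n-j}|\big).\label{eqV}
\end{align}
Since $\kappa_n+\nu\ge0$, \eqref{eqU} implies that $(\eta^\nu|U_n|)'\ge-\eta^{\nu-1}|F_n|$ almost everywhere. Put $R(\eta)=2e^{\beta\eta/d}$ and, for a fixed $n_1$,
\[
S_1(\eta)=\eta^\nu\sum_{n\le n_1}|U_n(\eta)|R(\eta)^n,\qquad S_2(\eta)=\sum_{n\le n_1}|V_n(\eta)|R(\eta)^n .
\]
The derivative of $R(\eta)^n$ is nonnegative, and it compensates the term $n\beta|V_n|$ in \eqref{eqV}. Hence, almost everywhere and with $C$ independent of $n_1$,
\[
-S_1'\le C\eta^{\nu-1}S_2,\qquad-S_2'\le C\big(\eta^{-\nu}S_1+S_2\big).
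\]
Both $\eta^{\nu-1}$ and $\eta^{-\nu}$ are integrable on $(0,1)$. Moreover $S_1(1)+S_2(1)$ is bounded in $n_1$, by Cauchy's estimates. Gronwall's lemma, applied backwards from $\eta=1$, bounds $S_1+S_2$ on $(0,1]$ uniformly in $n_1$. So $|V_n|\le C2^{-n}$ on $(0,1]$, and then $|F_n|\le C'2^{-n}$ by \eqref{Bprop}.

For $n>m$ we have $\kappa_n>\beta-1>0$, and \eqref{eqU} gives
\[
|U_n(\eta)|=\Big|\eta^{\kappa_n}U_n(1)+\eta^{\kappa_n}\int_\eta^1\sigma^{-\kappa_n-1}F_n(\sigma)\,d\sigma\Big|\le|U_n(1)|+\frac{C'2^{-n}}{\beta-1}.
\]
Thus $\sum_{n>m}(|U_n|+|V_n|)$ is bounded on $(0,1]$.
\end{proof}

\subsection{Case $\beta\notin\N$: proof of Theorem \ref{thm1}}\label{sec:inv}

\noindent\textbf{Step 1: Continuing the density.} Let $G$ be a component of $\R\setminus\Lambda$. On $G$ we have $\mu_0=0$. By \eqref{recmu} and induction, each $\mu_m$ has an analytic density $h_m$ on $G$, and $(h_m)$ solves \eqref{rec} with $\theta=-1$. Since $\sum_mR^m\int_G|h_m|<\infty$ for every integer $R$, almost every $w_0\in G$ satisfies the assumption of Lemma \ref{lem:cont}. So $(h_m)$ extends to an element of $\cH_{-1}$, and the density $\hat\rho\sum_mh_m$ of $W$ on $G$ extends to $\C_+$. It follows that $J_x=\hat\rho\sum_mH_m$, where $H\in\cH_{-1}$ is the difference of the elements attached to the two sides of $x$. This $H$ starts at $1$.

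\medskip\noindent\textbf{Step 2: Determining the leading vector.} We have $B_1=Q-D$. By the definition of $\mu_1$, its $y$th component has density
\[
\sum_{z\ne y}Q(y,z)\,\frac{\beta|w-y|^{\beta-1}}{|z-y|^\beta}\ \mathbf 1_{[w\text{ lies between }y\text{ and }z]} .
\]
Let $y\ne x$. The terms with $z\ne x$ are analytic across $x$, so they do not contribute to $H_1$. The term $z=x$ is present on exactly one side of $x$. Hence the leading vector $c$ of $H$ satisfies $|c_y|=\beta\,Q(y,x)\,|x-y|^{-\beta}$.

\medskip\noindent\textbf{Step 3: Identifying the rates.} We apply Lemma \ref{lem:sing} with $m=1$ and $e_1=\beta-1$, so that $N=\lfloor\beta\rfloor$ and $\nu=N+1-\beta$. This yields
\[
\lim_{\eta\downarrow0}\eta^{N+1-\beta}\big|J_x^{(N)}(y+i\eta)\big|=(\beta-1)\cdots(\beta-N)\,\hat\rho(y)\,|c_y| .
\]
By Lemma \ref{lem:dyson}, $\PP(W=y)=\hat\rho(y)=\rho(y)e^{Q(y,y)}$, which proves \eqref{inversion}. If $\rho$ has full support, $\Lambda$ is the set of atoms of $W$. Formula \eqref{inversion} then gives the off-diagonal entries of $Q$, hence $Q$, and the masses of the atoms give $\rho$. \qed

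\subsection{Hidden states: proof of Theorem \ref{thm2}}\label{sec:hidden}

We merge the two inputs. From now on $E$ is the disjoint union of the two state spaces, $Q$ is block diagonal, and $\rho$ stands for the signed vector $(\rho,-\tilde\rho)$. Formula \eqref{gB} then represents $g-\tilde g$, and the assumption reads $\hat\rho\sum_m\mu_m=0$. Choose $\theta\in(-1,0)$ such that no $e_m=m\beta+\theta$, $m\ge0$, is an integer. Define
\[
\cN:=\Big\{H\in\cH_\theta:\ \hat\rho\sum_mH_m=0\text{ on }\C_+\Big\}.
\]
This vector space is stable under every $M_x$. Let $\cN_m$ be the subspace of its elements that start at $m$, and let $\cL_m\subset\C^E$ be the space of their leading vectors.

\medskip\noindent\textbf{Step 1: First properties of the $\cL_m$.} We claim that
\begin{equation}\label{Lprop}
\one\in\cL_0,\qquad\Pi_x\cL_m\subset\cL_m,\qquad\hat\rho\,\cL_m=\{0\},\qquad m\ge0,\ x\in\Lambda .
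\end{equation}
Put $H_m(w)=\int(w-z)^\theta\mu_m(dz)$ for $w\in\C_+$. Test \eqref{recmu}, in the form $m\beta\mu_m-((z-\Delta)\mu_m)'=\beta\sum_jB_j\mu_{m-j}$, against $(w-z)^\theta$. Since
\[
(z-\Delta)\,\partial_z(w-z)^\theta=\theta(w-z)^\theta-(w-\Delta)\,\partial_w(w-z)^\theta,
\]
we obtain \eqref{rec}. So $H\in\cN$, with leading vector $\one$. Next, let $H\in\cN_m$ have leading vector $c$. Then $M_xH-H\in\cN_m$ has leading vector $(\exp(2\pi ie_m)-1)\Pi_xc$, and the scalar factor is not zero. This gives the second property. Finally, Lemma \ref{lem:sing} forces $\hat\rho\,\Pi_yc=0$ for every $y$, which gives the third.

\medskip\noindent\textbf{Step 2: Stability under the $B_j$.} We prove by induction on $j$, $0\le j<p$, that for all $m\ge0$:
\begin{itemize}
\item[$(A_j)$] if $H\in\cN_m$, then $H_{m+j}$ takes its values in $\cL_{m+j}$;
\item[$(A'_j)$] if $j\ge1$, then $B_j\cL_m\subset\cL_{m+j}$.
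\end{itemize}
Statement $(A_0)$ follows from \eqref{Lprop}. Let $1\le j<p$, assume both statements for smaller indices, and put $n=m+j$. Since $\cL_n$ is stable under the projections, its annihilator is spanned by row vectors $\ell$ such that $\ell=\ell\,\Pi_y$ for some level $y$. Fix such $\ell$ and $y$. For $H\in\cN_m$ with leading vector $c$, put $\psi=\ell H_n$. We must show that $\psi=0$ and $\ell B_jc=0$.

For $1\le i<j$, the function $B_iH_{n-i}$ takes values in $\cL_n$, by $(A_{j-i})$ and $(A'_i)$. For $i>j$ it vanishes. So \eqref{rec} reduces to the scalar equation
\begin{equation}\label{scalar}
(w-y)\psi'=e_n\psi-\beta\,\ell B_jH_m .
\end{equation}
If $c=0$, then $H\in\cN_{m+1}$, and $(A_{j-1})$ gives $\psi=0$. Therefore \emph{$\psi$ depends only on $c$, and linearly}. By \eqref{Lprop} we may then assume that $c=\Pi_xc$ for some level $x$, so that $H_m=(w-x)^{e_m}c$.

The leading vector of $M_zH$ is $c$ if $z\ne x$, and $\exp(2\pi ie_m)c$ if $z=x$. By the previous paragraph, $M_z$ multiplies $\psi$ by the same factors. Hence $F:=(w-x)^{-e_m}\psi$ is single valued on $\C\setminus\Lambda$. By \eqref{scalar} it satisfies
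\begin{equation}\label{eqF}
(w-y)\Big(F'+\frac{e_m}{w-x}F\Big)=e_nF-\beta\,\ell B_jc .
\end{equation}

Suppose that $x=y$. Then $\ell B_jc=0$ by \eqref{Bprop}, and $F$ is a multiple of $(w-y)^{j\beta}$. As $j\beta\notin\Z$, we get $F=0$.

Suppose that $x\ne y$. By variation of constants, $F$ is holomorphic off $\{x,y\}$ and grows at most like a power at $x$, $y$ and $\infty$. So $F$ is rational. We compare leading terms in \eqref{eqF}.
\begin{itemize}
\item A pole of order $d\ge1$ at $y$ would give $e_n=-d$, which is excluded.
\item A behaviour $F\sim a(w-x)^{-d}$ at $x$, with $a\ne0$ and $d\ge0$, would give $e_m=d$, which is excluded. So $F$ is a polynomial vanishing at $x$.
\item A degree $d\ge1$ would give $d+e_m=e_n$, that is $j\beta=d$. This is excluded because $j<p$.
\end{itemize}
Thus $F=0$, and \eqref{eqF} gives $\ell B_jc=0$. The induction is complete.

\medskip\noindent\textbf{Step 3: Identifying the law of the input.} Let $1\le j_i<p$ for $i=1,\dots,r$. By Steps 1 and 2, the vector $\Pi_{x_r}B_{j_r}\Pi_{x_{r-1}}\cdots B_{j_1}\Pi_{x_0}\one$ belongs to $\cL_{j_1+\dots+j_r}$, so its product with $\hat\rho$ is zero. By \eqref{gB}, this product is the coefficient of $\prod_iv_i^{j_i-1}$ in $g_{x_0\dots x_r}-\tilde g_{x_0\dots x_r}$. This proves \eqref{jets}.

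If $p=\infty$, all Taylor coefficients vanish, so the two processes have the same law on $[0,t]$. Their path densities \eqref{defg} then agree for every horizon $t'\in(0,t]$. These densities are entire in $(t',v_1,\dots,v_r)$, so they agree for all horizons. \qed

\subsection{Case $\alpha\in\mathbb Q$: proof of Theorem \ref{thm3}}\label{sec:counter}

We say that a finitely supported function $\xi:\Z\to\R$ has \emph{order $d$} if $\sum_a\xi(a)a^i=0$ for $0\le i\le d$. An example is $a\mapsto(-1)^a\binom{d+1}{a}$, supported on $\{0,\dots,d+1\}$, or any of its translates. Both constructions rest on the following cancellation.

\begin{lemm}\label{lem:cancel}
Let $\xi$ and $\zeta$ have order $q$ and disjoint supports, and put $\delta(a,b)=\xi(a)\zeta(b)(b-a)^q$. Then all row and column sums of $\delta$ are zero, and for all real $s$ and $u_-\le u_+$,
\[
\sum_{a,b}\delta(a,b)\int_{u_-}^{u_+}e^{sa(u_+-u)+sb(u-u_-)}\,u^{q-1}du=0 .
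\]
\end{lemm}

\begin{proof}
The first claim holds because $(b-a)^q$ has degree $q$ in each variable, and it settles the case $s=0$. For $s\ne0$ and $a\ne b$, repeated integration by parts shows that $(b-a)^q$ times the integral equals
\[
e^{sb(u_+-u_-)}\,T_+(b-a)-e^{sa(u_+-u_-)}\,T_-(b-a),
\]
where $T_\pm$ are polynomials of degree less than $q$ whose coefficients depend only on $s$ and $u_\pm$. Summation against $\xi(a)$ cancels the first term, and summation against $\zeta(b)$ cancels the second.
\end{proof}

\noindent\textbf{Proof of (i).} Here $\beta=q$. Take nonzero $\xi$ and $\zeta$ of order $q$, supported on $\{0,\dots,q+1\}$ and $\{q+2,\dots,2q+3\}$. View $\delta$ as a matrix on $\cS$, by identifying $a$ with $(a,0,\dots,0)$ and completing with zeros. Let $\pi$ be uniform. For small $|\varepsilon|$, the matrix $P=\one\pi+\varepsilon\delta$ is positive and doubly stochastic.

Fix $s\in\R^k$ and let $\Gamma=\mathrm{diag}(\lambda\beta\langle s,x\rangle,\ x\in\cS)$. The chain $X$ makes $P$-transitions at the points of a Poisson process with intensity $\lambda$. Conditioning on these points, and writing $u_0=0$ and $u_{r+1}=t^{1/\beta}$, we get
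\[
\EE\,e^{\langle s,\cZ(t)\rangle}=e^{-\lambda t}\sum_{r\ge0}(\lambda q)^r\!\int_{u_0<u_1<\dots<u_{r+1}}\!\!\pi\,e^{(u_{r+1}-u_r)\Gamma}P\,e^{(u_r-u_{r-1})\Gamma}\cdots P\,e^{u_1\Gamma}\one\prod_{i=1}^ru_i^{q-1}du_i .
\]
Expand each $P$ as $\one\pi+\varepsilon\delta$. A term with two consecutive factors $\delta$ is zero, because $\Gamma$ is diagonal and $\xi$, $\zeta$ have disjoint supports. In any other term with a $\delta$ in position $i$, the variable $u_i$ enters the matrix product only through the scalar factor $\pi e^{(u_{i+1}-u_i)\Gamma}\delta\,e^{(u_i-u_{i-1})\Gamma}\one$. Its integral against $u_i^{q-1}du_i$ over $(u_{i-1},u_{i+1})$ is zero by Lemma \ref{lem:cancel}. Only the terms without $\delta$ remain, so the transform does not depend on $\varepsilon$. \qed

\medskip\noindent\textbf{Proof of (ii).} Since $v^{p-1}dv=\beta u^{q-1}du$, Lemma \ref{lem:cancel} hides a switch of weight $v^{p-1}$. A stationary input has no access to the time $v$ itself, only to differences of times. We therefore use the Vandermonde polynomial
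\[
\Omega(v_1,\dots,v_p)=\prod_{1\le i<j\le p}(v_j-v_i).
\]
It depends only on differences, and yet each of its monomials has a variable with exponent exactly $p-1$.

\medskip\noindent\textbf{Step 1: Constructing the inputs.} Take nonzero $\xi_0,\dots,\xi_p$ of order $2q$, supported on pairwise disjoint sets of positive integers. For $a=(a_0,\dots,a_p)$ put
\[
\omega(a)=\prod_{i=0}^p\xi_i(a_i)\prod_{i=1}^p(a_{i-1}-a_i)^q .
\]
A function of order $2q$ multiplied by a polynomial of degree $q$ has order $q$. Hence, when the other coordinates are fixed, $\omega$ is a function of $(a_i,a_{i-1})$ of the type $\delta$ in Lemma \ref{lem:cancel}. In particular its sum over $a_0$ is zero, and so is its sum over $a_p$. The positive and negative parts of $\omega$ therefore have the same nonzero mass. We normalize them into probabilities $\omega^+$ and $\omega^-$.

The process $Y^\pm$ alternates independent idle periods and excursions. An idle period is spent at level $0$ and is exponential with parameter $\lambda$. In an excursion, a label $a$ is drawn from $\omega^\pm$, and the levels $a_0,\dots,a_p$ are visited in this order for durations $\tau_0,\dots,\tau_p$. The durations are independent of $a$, with joint density proportional to
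\[
e^{-\lambda(\tau_0+\dots+\tau_p)}\prod_{1\le i<j\le p}(\tau_i+\dots+\tau_{j-1}).
\]
The polynomial has nonnegative coefficients, so this is a finite mixture of products of Erlang densities with rate $\lambda$. Thus $Y^\pm$ is a function of a finite irreducible chain. Apart from the idle state, a state of this chain records the label, the mixture component and the current exponential stage.

We take the stationary version on $\R$ and let $X$ be its time reversal, so that $v\mapsto f(X(t-v))$ is distributed as $Y^\pm$. All exit rates equal $\lambda$, so $P=I+Q/\lambda$ is stochastic. Coding a state by its level and a serial number places it in $\{0,\dots,K\}^2$ for large $K$, with $f(X)=X_1$.

\medskip\noindent\textbf{Step 2: Comparing the distributions of $W_t$.} The family of excursion intervals has the same law for $Y^+$ and $Y^-$, and we condition on it. The excursions are then independent. In an interval $(\sigma_-,\sigma_+)$ the label has law $\omega^\pm$ and, independently, the change times $\sigma_-<v_1<\dots<v_p<\sigma_+$ have density proportional to $\Omega$. This includes an excursion covering the origin, because stationarity biases a cycle only through its length.

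Let $(v_-,v_+)=(\sigma_-,\sigma_+)\cap(0,t)$ be nonempty. It suffices to show that the contribution $\Xi=\int_{v_-}^{v_+}Y^\pm(v)\,d(v^{1/\beta})$ has the same conditional law in both cases. This amounts to
\begin{equation}\label{goal}
\sum_a\omega(a)\int_{\sigma_-<v_1<\dots<v_p<\sigma_+}e^{s\,\Xi(a,v)}\,\Omega(v)\,dv=0,\qquad s\in\R .
\end{equation}
Where $v_1\le v_-$, $\Xi$ does not depend on $a_0$, so the sum over $a_0$ vanishes. Where $v_p\ge v_+$, the sum over $a_p$ vanishes likewise. There remains the region $v_-<v_1<\dots<v_p<v_+$, on which
\[
\Xi=\sum_{i=0}^pa_i(u_{i+1}-u_i),\qquad u_i=v_i^{1/\beta},\quad v_0=v_-,\quad v_{p+1}=v_+ .
\]
Expand $\Omega$ into monomials, and in each monomial pick the index $i$ such that $v_i$ has exponent $p-1$. Integrate first over $u_i\in(u_{i-1},u_{i+1})$ and sum over $(a_i,a_{i-1})$, keeping all other variables fixed. The result is zero by Lemma \ref{lem:cancel}. This proves \eqref{goal}.

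\medskip\noindent\textbf{Step 3: Comparing the laws of the inputs.} Let $\omega(a)>0$. For $Y^-$ the path density $g_{a_0\dots a_p}$ is zero. For $Y^+$, integration over $\sigma_-<0$ and $\sigma_+>t$ shows that it is a positive multiple of $\Omega(v_1,\dots,v_p)$. So the two laws differ on $[0,t]$, and \eqref{jets} fails for $(n_1,\dots,n_p)=(0,1,\dots,p-1)$. \qed

\subsection{Proof of Corollary \ref{cor}}\label{sec:cor}

Part (b) follows from Theorem \ref{thm2} with $f(x)=\lambda x_1$ and from Theorem \ref{thm3}(ii). The negative statement in (a) is Theorem \ref{thm3}(i).

For the positive statement in (a), note that the essential supremum of $\cZ_1(t)$ is $K\lambda\beta t^{1-\alpha}$. So the distribution of $\cZ(t)$ determines $\lambda\beta t^{1-\alpha}$. It therefore determines the distribution of $W_t$ for the one to one function $f(x)=\sum_j(K+1)^{j-1}x_j$, and with it the functions $J_x$.

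Suppose that two noninteger values $\beta<\tilde\beta$, with integer parts $N\le\tilde N$, were compatible with this distribution. Choose $x\ne y$ with $Q(y,x)>0$ in the first model. By \eqref{inversion}, applied to each model, there is $C>0$ such that
\[
|J_x^{(N)}(y+i\eta)|\sim C\eta^{\beta-1-N},\qquad J_x^{(\tilde N)}(y+i\eta)=O\big(\eta^{\tilde\beta-1-\tilde N}\big),\qquad\eta\downarrow0 .
\]
If $\tilde N=N$, these estimates contradict each other. If $\tilde N>N$, the second bound is integrable at $0$, so $J_x^{(N)}(y+i\eta)$ is bounded, again a contradiction. Hence $\alpha$ is determined, and then so is $\lambda$. Theorem \ref{thm1} gives $\lambda(P-I)$, hence $P$. \qed

\section{A remark on the scope of the results}\label{sec:remark}

In the \emph{equilibrium} regime $\gamma=\alpha$, \cite[Corollary 4]{R18} gives the limit $\big(\int_0^tX_j(t-v)\,\tilde\nu_j(dv)\big)_{j=1,\dots,k}$ for $Z^{(n)}(t)$. Here the $\tilde\nu_j$ are Poisson processes with intensity $\lambda v^{-\alpha}$, independent of each other and of $X$. If $K=1$, the generating function of this limit is $\EE\exp\sum_j(z_j-1)\cZ_j(t)$. It determines the distribution of $\cZ(t)$, and that of each coordinate determines the distribution of the corresponding $\cZ_j(t)$. So the positive statements of Corollary \ref{cor} also hold at equilibrium when $K=1$. We have not treated the equilibrium regime for $K\ge2$.

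The counterexamples do not depend on a passage to the limit. Consider an initially empty infinite server queue with Poisson arrivals at the modulated rate $f(X(\tau))\ge0$, where $X$ is stationary, and with Pareto service times, $\PP(L>v)=(1+v)^{-\alpha}$. Its content at time $t$ is mixed Poisson, with a parameter distributed as $\int_1^{1+t}f(X(-v))\,v^{-\alpha}dv$. The proofs in Section \ref{sec:counter} apply unchanged to the window $[1,1+t]$. Hence the inputs constructed there, with $k=1$ in (i), give this queue the same distribution at every time.

Finally, the positive results concern exact distributions. They use analytic continuation, and we prove no stability estimate or statistical rate. At rational indices, Theorem \ref{thm3} exhibits indistinguishable inputs but does not classify them.

\end{document}
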